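# Loose Consistency of Emphatic Temporal-Difference Learning Without Density Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

An off-policy Temporal-Difference (TD) algorithm is *loosely consistent* if its expected update converges to the on-policy solution. He et al. (2023) established this property for LC-ETD($\lambda$, $\beta$, $\nu$) by studying the state-conditional limits of its traces, whose existence they assumed. We give a shorter proof that involves none of these limits. Over any window of fixed length, LC-ETD is asymptotically On-policy TD($\lambda$) corrected by ordinary importance sampling and multiplied by a nonnegative weight of mean one. Since On-policy TD($\lambda$) forgets its past, this weight has no effect on the limiting update. The proof covers the whole parameter range and removes both existence assumptions.

## 1 INTRODUCTION

Off-policy policy evaluation asks for the value of a *target policy* when the data come from a *behavior policy*. Under linear function approximation, a natural goal is the solution that On-policy TD($\lambda$) would find (Sutton, 1988; Tsitsiklis and Van Roy, 1997).

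Full-IS-TD($\lambda$) (Precup et al., 2001) reproduces the on-policy expected update by multiplying together all past importance-sampling (IS) ratios, at the price of a large variance. Emphatic TD (Sutton et al., 2016) mixes in shorter products, but this moves the fixed point. He et al. (2023) let the weight of the short products fade over time. Their main result, Theorem 3.2, states that the resulting algorithm, LC-ETD($\lambda$, $\beta$, $\nu$), again has the on-policy expected update.

Their proof (see also He, 2023) is the only earlier one we know of. It passes through the *density ratio* of the two stationary distributions, to which their Lemmas A.1 and A.2 relate the followon trace and the emphasis. It also takes as hypotheses that the state-conditional means of the followon trace and of the eligibility trace converge.

In this paper, we instead compare LC-ETD with On-policy TD($\lambda$) along the same trajectory. The comparison uses one scalar contraction and one change of measure. It needs no density ratio, no limiting trace, and no matrix equation. What remains are two classical facts about On-policy TD($\lambda$), which we also prove.

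## 2 BACKGROUND

Consider a Markov decision process with finite state space $\mathcal S$, finitely many actions, reward function $r$, discount factor $\gamma\in[0,1)$, and any initial distribution. The target policy is $\pi$ and the behavior policy is $\mu$. The feature matrix $\boldsymbol\Phi$ has rows $\boldsymbol\phi(s)^\top$. Write

$$\boldsymbol\phi_t\doteq\boldsymbol\phi(S_t),\quad R_{t+1}\doteq r(S_t,A_t),\quad \rho_t\doteq\frac{\pi(A_t|S_t)}{\mu(A_t|S_t)},\quad \rho_{j:t}\doteq\rho_j\cdots\rho_t .$$

The standing assumptions are those of He et al. (2023).

**Assumption 2.1** (Ergodicity)**.** The state chains under $\pi$ and $\mu$ are irreducible and aperiodic.

**Assumption 2.2** (Coverage)**.** $\mu(a|s)>0$ whenever $\pi(a|s)>0$.

**Assumption 2.3** (Independent Features)**.** $\boldsymbol\Phi$ has full column rank.

Let $\mathbf P_\pi$, $\mathbf r_\pi$, and $d_\pi$ be the transition matrix, expected reward vector, and stationary distribution under $\pi$, and let $\mathbf D_\pi\doteq\operatorname{diag}(d_\pi)$. The convergence theorem for finite ergodic chains (Levin and Peres, 2017) gives

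$$[\mathbf P_\pi^n]_{s's}\to d_\pi(s)>0\quad\text{for all }s,s'\in\mathcal S. \tag{1}$$

We write $|\cdot|$ for the Euclidean norm.

**Importance Sampling** Let $H_t\doteq(S_0,A_0,\dots,S_t)$. The symbol $\mathbb E_\pi[\,\cdot\,|H_j]$ means that the history $H_j$ is continued with policy $\pi$. Multiplying the probability of a continuation by $\rho_{j:t}$ replaces each factor $\mu(a|s)$ by $\pi(a|s)$. Thus, by coverage, for $j\le t$ and any function $X$ of $H_{t+1}$,

$$\mathbb E_\mu[\rho_{j:t}X\,|\,H_j]=\mathbb E_\pi[X\,|\,H_j]. \tag{2}$$

In particular, $\mathbb E_\mu[\rho_tY]=\mathbb E_\mu[Y]$ when $Y$ is a function of $H_t$.

**Stability and Loose Consistency** An algorithm $\boldsymbol\theta_{t+1}=\boldsymbol\theta_t+\alpha(\mathbf b_t-\mathbf A_t\boldsymbol\theta_t)$ has an *expected update*, obtained by replacing $\mathbf A_t$ and $\mathbf b_t$ with the limits of their expectations. The algorithm is *stable* if, for small enough $\alpha>0$, the expected update converges to a unique fixed point from every initialization. It is *loosely consistent* if this point is $\mathbf A^{-1}\mathbf b$, where

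$$\begin{aligned}
\mathbf A&\doteq\boldsymbol\Phi^\top\mathbf D_\pi(\mathbf I-\gamma\lambda\mathbf P_\pi)^{-1}(\mathbf I-\gamma\mathbf P_\pi)\boldsymbol\Phi,\\
\mathbf b&\doteq\boldsymbol\Phi^\top\mathbf D_\pi(\mathbf I-\gamma\lambda\mathbf P_\pi)^{-1}\mathbf r_\pi .
\end{aligned}\tag{3}$$

**On-Policy TD($\lambda$)** For $\lambda\in[0,1]$, the pair (3) describes the expected update of On-policy TD($\lambda$). This algorithm adds $\alpha\delta_t\mathbf e_t$ to the current weights $\boldsymbol\theta$, where

$$\delta_t\doteq R_{t+1}+(\gamma\boldsymbol\phi_{t+1}-\boldsymbol\phi_t)^\top\boldsymbol\theta,\qquad \mathbf e_t\doteq\gamma\lambda\mathbf e_{t-1}+\boldsymbol\phi_t,\quad \mathbf e_{-1}=\mathbf 0 .$$

The trace $\mathbf e_t$ is defined on every trajectory, whichever policy generated it. Its norm is at most $\max_s|\boldsymbol\phi(s)|/(1-\gamma\lambda)$.

**LC-ETD($\lambda$, $\beta$, $\nu$)** The algorithm of He et al. (2023) adds $\alpha\delta_t\mathbf z_t$ instead, where

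$$\begin{aligned}
\mathbf z_t&=\rho_t(\gamma\lambda\mathbf z_{t-1}+M_t\boldsymbol\phi_t), &&\mathbf z_{-1}=\mathbf 0,\\
M_t&=(1-\lambda h(t))F_t+\lambda g(t),\\
F_t&=(1-g(t))\rho_{t-1}F_{t-1}+g(t), &&F_0=1,
\end{aligned}\tag{4}$$

with $g(t)=(1-\beta)(t+1)^{-\nu}$ and $h(t)=\big((1-\beta)/(t+1)\big)^\nu$. Hence $\mathbf A_t=\mathbf z_t(\boldsymbol\phi_t-\gamma\boldsymbol\phi_{t+1})^\top$ and $\mathbf b_t=R_{t+1}\mathbf z_t$. Note that $F_t$, $M_t$, $\mathbf e_t$, and $\mathbf z_{t-1}$ are functions of $H_t$.

The admissible parameters are $\beta\in[0,1)$ with $\nu\in(0,1]$, and $\beta=1$ with $\nu\in[0,1]$. When $\beta=1$, we read $g=h=0$, also at $\nu=0$, since He et al. identify this case with Full-IS-TD($\lambda$) (their footnote 7). For every admissible choice, $g$ and $h$ take values in $[0,1]$ and tend to zero.

## 3 TOWARDS A DIRECT PROOF OF CONSISTENCY

### THE EXACT CASE

Why is Full-IS-TD($\lambda$) easy to analyze? When $g=h=0$, induction in (4) gives

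$$\mathbf z_t=\rho_{0:t}\,\mathbf e_t .$$

By (2), its update has the on-policy expectation at every time step. This is the principle behind the equivalence theorem of Precup et al. (2001), and it requires no knowledge of the density ratio.

### A SLIDING WINDOW

For LC-ETD, the identity fails over the whole trajectory, but it survives over the last $n$ steps. For each fixed $n$, we will show that

$$\mathbb E_\mu\big|\mathbf z_t-F_{t-n}\,\rho_{t-n:t}\,\mathbf e_t\big|\to0\quad\text{as }t\to\infty. \tag{5}$$

The factor $\rho_{t-n:t}$ makes the window on-policy. The factor $F_{t-n}$ is nonnegative with mean one, so it only reweights the history before the window. For large $n$, the mean on-policy update hardly depends on that history. This leads to the following theorem, proved in full in Appendix A.

**Theorem 3.1** (Consistency of LC-ETD($\lambda$, $\beta$, $\nu$))**.** *Suppose Assumptions 2.1–2.3 hold and $\lambda\in[0,1]$. Let $g$ and $h$ in (4) be any deterministic sequences in $[0,1]$ that tend to zero. Then $\mathbb E_\mu[\mathbf A_t]\to\mathbf A$ and $\mathbb E_\mu[\mathbf b_t]\to\mathbf b$, so the expected update is that of On-policy TD($\lambda$). Moreover, the algorithm is stable and loosely consistent.*

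*Remark* 3.2. The theorem contains Theorem 3.2 of He et al. (2023) for all admissible $\beta$ and $\nu$. Their Theorem 3.1 is the case $\lambda=\beta=0$, $\nu=1$.

*Remark* 3.3. We do not assume that $\lim_t\mathbb E_\mu[F_t|S_t=s]$ or $\lim_t\mathbb E_\mu[\mathbf z_t|S_t=s]$ exists. The proof also makes no use of the ergodicity of the behavior chain.

## 4 CONCLUSIONS AND DISCUSSION

We derived the loose consistency of LC-ETD from the approximation (5), which lets the change-of-measure argument for Full-IS-TD($\lambda$) apply to the entire family. This replaces the state-by-state analysis of the traces and handles $\mathbf A$ and $\mathbf b$ together.

Several ingredients have precedents. He et al. (2023, Table 1) display $F_t$ as a convex combination of IS-ratio products, which is why it has mean one. Hallak and Mannor (2017, Lemma 2) also propagate a weight through a window of IS ratios, although their weight is an unbiased estimate of the density ratio. Yu (2015) approximates emphatic traces in $L^1$ by truncated ones. Our contribution is the comparison (5) with the on-policy trace, and the resulting reduction.

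Like the original theorem, ours concerns the expected update. It makes no claim about convergence of the random iterates $\boldsymbol\theta_t$.

## A PROOF OF THE CONSISTENCY THEOREM

Fix $\boldsymbol\theta$ in the definition of $\delta_t$. Then $\delta_t\mathbf z_t=\mathbf b_t-\mathbf A_t\boldsymbol\theta$, and $\rho_t$, $\boldsymbol\phi_t$, $\mathbf e_t$, $\delta_t$ are bounded uniformly over time and trajectories. Every random variable below takes finitely many values, so all expectations are finite.

We begin with the two classical on-policy facts (see Tsitsiklis and Van Roy, 1997). Neither involves $\mu$ or LC-ETD.

**Lemma A.1** (On-policy TD($\lambda$))**.**

*(i) As $n\to\infty$,*

$$\varepsilon_n\doteq\sup_{t\ge n}\ \max_{H_{t-n}}\big|\mathbb E_\pi[\delta_t\mathbf e_t\,|\,H_{t-n}]-(\mathbf b-\mathbf A\boldsymbol\theta)\big|\to0 .$$

*(ii) $\mathbf A$ is invertible, and $\mathbf I-\alpha\mathbf A$ is a strict contraction for all small $\alpha>0$.*

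*Proof.* (i) Put $\bar{\boldsymbol\delta}\doteq\mathbf r_\pi-(\mathbf I-\gamma\mathbf P_\pi)\boldsymbol\Phi\boldsymbol\theta$. For fixed $k$ and $n\ge k$, the Markov property and (1) give

$$\mathbb E_\pi[\delta_t\boldsymbol\phi_{t-k}\,|\,H_{t-n}]=\sum_s[\mathbf P_\pi^{n-k}]_{S_{t-n},s}\,\boldsymbol\phi(s)\,[\mathbf P_\pi^k\bar{\boldsymbol\delta}]_s\ \xrightarrow[n\to\infty]{}\ \boldsymbol\Phi^\top\mathbf D_\pi\mathbf P_\pi^k\bar{\boldsymbol\delta}.$$

The convergence is uniform in $t$ and $H_{t-n}$ because $\mathcal S$ is finite. In $\delta_t\mathbf e_t=\sum_{k=0}^t(\gamma\lambda)^k\delta_t\boldsymbol\phi_{t-k}$, the $k$th term is bounded by a constant times $(\gamma\lambda)^k$. The tails are thus uniformly small, and we may sum the limits. By (3), their sum is $\boldsymbol\Phi^\top\mathbf D_\pi\sum_{k\ge0}(\gamma\lambda\mathbf P_\pi)^k\bar{\boldsymbol\delta}=\mathbf b-\mathbf A\boldsymbol\theta$.

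(ii) By Jensen's inequality and stationarity, $\mathbf P_\pi$ is nonexpansive in the norm $\|\mathbf v\|_{d_\pi}\doteq(\mathbf v^\top\mathbf D_\pi\mathbf v)^{1/2}$. We have $\mathbf A=\boldsymbol\Phi^\top\mathbf D_\pi(\mathbf I-\mathbf Q)\boldsymbol\Phi$, where

$$\mathbf Q\doteq\gamma(1-\lambda)\sum_{k\ge0}(\gamma\lambda)^k\mathbf P_\pi^{k+1},\qquad \|\mathbf Q\|_{d_\pi}\le\frac{\gamma-\gamma\lambda}{1-\gamma\lambda}<1 .$$

By Cauchy–Schwarz, $d_\pi>0$, and Assumption 2.3, there is a $c>0$ with $\mathbf x^\top\mathbf A\mathbf x\ge(1-\|\mathbf Q\|_{d_\pi})\|\boldsymbol\Phi\mathbf x\|_{d_\pi}^2\ge c|\mathbf x|^2$ for all $\mathbf x$. So $\mathbf A$ is invertible, and $|(\mathbf I-\alpha\mathbf A)\mathbf x|^2\le(1-2\alpha c+\alpha^2\|\mathbf A\|_2^2)|\mathbf x|^2$. ∎

**Proof of Theorem 3.1.** Write $X_t\approx Y_t$ if $\mathbb E_\mu|X_t-Y_t|\to0$ as $t\to\infty$. This relation is transitive. It is preserved by addition and by multiplication by uniformly bounded random factors.

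*Step 1: the weights.* By (2), (4), and induction, $F_t\ge0$ and $\mathbb E_\mu[F_t]=\mathbb E_\mu[\rho_tF_t]=1$. Also,

$$F_t-\rho_{t-1}F_{t-1}=g(t)(1-\rho_{t-1}F_{t-1}),\qquad M_t-F_t=\lambda\big(g(t)-h(t)F_t\big).$$

These differences have mean absolute value at most $2g(t)$ and $g(t)+h(t)$, respectively. Hence

$$M_t\approx F_t\approx\rho_{t-1}F_{t-1}. \tag{6}$$

*Step 2: the trace.* Let $\mathbf y_t\doteq\rho_tF_t\mathbf e_t$. By (6),

$$\mathbf y_t=\rho_t(\gamma\lambda F_t\mathbf e_{t-1}+F_t\boldsymbol\phi_t)\approx\rho_t(\gamma\lambda\mathbf y_{t-1}+M_t\boldsymbol\phi_t).$$

Subtracting this from the recursion for $\mathbf z_t$ gives $\mathbf z_t-\mathbf y_t\approx\gamma\lambda\rho_t(\mathbf z_{t-1}-\mathbf y_{t-1})$. Since $\mathbf z_{t-1}-\mathbf y_{t-1}$ is a function of $H_t$, (2) yields

$$\mathbb E_\mu|\mathbf z_t-\mathbf y_t|\le\gamma\lambda\,\mathbb E_\mu|\mathbf z_{t-1}-\mathbf y_{t-1}|+o(1).$$

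As $\gamma\lambda<1$, it follows that $\mathbf z_t\approx\rho_tF_t\mathbf e_t$. For fixed $n$, applying (6) another $n$ times gives $\mathbf z_t\approx F_{t-n}\rho_{t-n:t}\mathbf e_t$, which is (5).

*Step 3: the change of measure.* Multiply this relation by $\delta_t$, condition on $H_{t-n}$, and use (2):

$$\mathbb E_\mu[\delta_t\mathbf z_t]=\mathbb E_\mu\Big[F_{t-n}\,\mathbb E_\pi[\delta_t\mathbf e_t\,|\,H_{t-n}]\Big]+o(1).$$

Because $F_{t-n}$ is nonnegative with mean one,

$$\limsup_{t\to\infty}\big|\mathbb E_\mu[\mathbf b_t-\mathbf A_t\boldsymbol\theta]-(\mathbf b-\mathbf A\boldsymbol\theta)\big|\le\varepsilon_n .$$

This holds for every $n$, so the left side is zero by Lemma A.1(i). Since $\boldsymbol\theta$ was arbitrary, $\mathbb E_\mu[\mathbf b_t]\to\mathbf b$ and $\mathbb E_\mu[\mathbf A_t]\to\mathbf A$. By Lemma A.1(ii), for small $\alpha>0$ the expected update converges to $\mathbf A^{-1}\mathbf b$ from every initialization. The algorithm is therefore stable and loosely consistent. ∎
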